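\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\dom}{\mathscr{D}}
\newcommand{\Ex}[1]{\mathbb{E}\!\left( #1 \right)}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Lower bounds for the discrete-time Kalman filter]{Lower bounds and order-optimal sampling times for the discrete-time Kalman filter on diagonalizable and analytic systems with unbounded observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

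\begin{abstract}
In this article, we study how far Aalto's rates for the convergence of the discrete-time Kalman filter estimate to the Kalman--Bucy estimate can be improved. The time horizon is fixed, and the main results concern systems without input noise. Under the assumptions of his theorem on diagonalizable generators, the exponent $2-2\gamma-1/\delta$ cannot be raised, however the $n$ sampling times are chosen. When also the remainder in the eigenvalue asymptotics and the strength of the damping are prescribed, we find the exact worst-case order of convergence for initial states in the domain of the generator, both for equidistant and for optimally placed samples. For exponentially stable analytic semigroups, his exponents are optimal for equidistant samples, whereas graded sampling times give the order $n^{-2}$. In the endpoint case, his bound $n^{-2}\ln n$ improves to $n^{-2}(\ln n)^\kappa$ with some $\kappa<1$ depending on the semigroup, but no $\kappa<1$ works for all semigroups. The proofs are based on comparing the discrepancy of the estimates with the distance of the noise-free output from step functions.
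\end{abstract}

\maketitle

\section{Introduction}

When the output of a continuous-time system is only available at finitely many instants, the best state estimate is given by the discrete-time Kalman filter. Some accuracy is then lost in comparison with the Kalman--Bucy filter. Upper bounds for this loss were derived by Aalto, in \cite{AaltoI} for bounded observation operators and in \cite{Aalto} for unbounded ones. The objective of this article is to find out whether the slow rates in \cite{Aalto} are due to the method of proof, to the equidistant placement of the samples, or to the systems themselves. All three cases occur.

As in \cite{Aalto}, the systems have the form
\begin{equation} \label{eq:system}
\begin{cases}
dz(t)=Az(t)\,dt+B\,du(t), \qquad t\in[0,T],\\
dy(t)=Cz(t)\,dt+dw(t),\\
z(0)=x, \quad y(0)=0.
\end{cases}
\end{equation}
Here $A$ generates a $C_0$-semigroup $e^{At}$ on a separable real Hilbert space $\sX$, the input and output spaces $\sU$ and $\sY$ are finite-dimensional, and $C\in\sL(\dom(A),\sY)$. The Brownian motions $u$ and $w$ have incremental covariances $Q\ge0$ and $R>0$, the initial state $x$ is Gaussian, and these three are independent.

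An \emph{$n$-grid} is a set $\tau\subset(0,T]$ that contains $T$ and has at most $n$ points. The \emph{uniform grid} is $\tau_n=\{iT/n\}_{i=1}^n$. We study the discrepancy
\[
D(\tau):=\Ex{\norm{\hat z_\tau-\hat z(T)}_\sX^2},
\]
where $\hat z_\tau:=\Ex{z(T)\mid y(t),\ t\in\tau}$ and $\hat z(T):=\Ex{z(T)\mid y(t),\ t\le T}$. Until Section~\ref{sec:noise}, all convergence results are for $u=0$.

Suppose that $A$ has orthonormal eigenvectors $e_k$ spanning the space, with eigenvalues $|\lambda_k|\sim\Gamma k^\delta$, that $\norm{Ce_k}=O(|\lambda_k|^\gamma)$ with $\gamma\ge0$, and that $x\in\dom(A)$ almost surely. By \cite[Theorem~3.1]{Aalto}, $D(\tau_n)=O(n^{-\sigma_0})$ provided that
\[
\sigma_0:=2-2\gamma-1/\delta>0 .
\]
We show that no choice of sampling times gives a larger exponent under these assumptions. The obstruction is caused by clusters of weakly damped eigenvalues, and it can be quantified. Assume in addition that $|\lambda_k|=\Gamma k^\delta+O(k^{\delta-\rho})$ and that $-\re\lambda_k$ is at least of the order $|\lambda_k|^\alpha$, up to an additive constant. Here $\rho,\alpha\in[0,1]$. Define
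\begin{equation} \label{eq:sigma}
\theta:=\min\{1,\alpha+\rho/\delta\}, \qquad \sigma:=\sigma_0+\theta,
\end{equation}
and
\begin{equation} \label{eq:rates}
U_n:=n^{-\min\{\sigma,2\}}, \qquad
V_n:=\begin{cases}
n^{-\sigma/(1-\alpha)} & \text{if } \sigma<2-2\alpha,\\
n^{-2}(\ln n)^2 & \text{if } \sigma=2-2\alpha \text{ and } \alpha>0,\\
n^{-2} & \text{otherwise.}
\end{cases}
\end{equation}
Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that in the worst case over such systems and normalized initial states, the exact order of the discrepancy is $U_n$ on the uniform grid and $V_n$ on the best $n$-grid. A structurally damped beam with a boundary measurement exhibits all three regimes of $V_n$ (Example~\ref{ex:beam}).

For analytic semigroups with $C\in\sL(\dom((-A)^\nu),\sY)$ and $x\in\dom((-A)^\eta)$, \cite[Theorem~3.4]{Aalto} gives $D(\tau_n)=O(n^{-1-2(\eta-\nu)})$ if $|\eta-\nu|<1/2$. A footnote there adds the bound $O(n^{-2}\ln n)$ for $\eta-\nu=1/2$. We treat exponentially stable semigroups with $\eta\ge0$ and $0\le\nu\le1$. The exponent turns out to be optimal, but only because the grid is uniform (Theorem~\ref{thm:analytic}). The full logarithm is not needed for any single system, and yet it cannot be replaced by a smaller power of $\ln n$ for all systems at once (Theorem~\ref{thm:endpoint}).

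We know of no later improvements of the rates in \cite{Aalto}. The closest earlier lower bound is a wave equation example in \cite{AaltoI}, which has bounded observation and relies on aliasing on dyadic uniform grids. The link between sampling designs and spline approximation, and the use of quantiles of a density as sampling times, go back to Sacks and Ylvisaker \cite{SY}. For approximation with free knots we refer to the survey \cite{DeVore} by DeVore. Vladimirov optimizes in \cite{Vladimirov} the constant in front of $n^{-2}$ in a finite-dimensional problem where the driving noise is sampled. Castillo obtains in \cite{Castillo} a sharp scale of rates between unitary and analytic semigroups for a different problem, namely equidistant quadrature of the resolvent. The origins of the operator theoretic tools are indicated where they are used.

In Section~\ref{sec:background}, we reduce the problem to approximation by step functions. Section~\ref{sec:noiseless} contains the results described above. In Section~\ref{sec:noise}, we show that the lower bounds for a fixed initial state that are slower than $n^{-2}$ survive the addition of smooth input noise and smooth initial uncertainty, apart from a discrete set of noise levels.

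\subsection*{Notation and standing assumptions}
The discrepancy does not depend on the mean of $x$, so we take $x$ centered. Replacing $y$ by $R^{-1/2}y$, we also take $R=I$. The noise-free output from a state $v$ is $f_v(t):=Ce^{At}v$, the norm of $L^2(0,T;\sY)$ is $\norm{\cdot}_2$, and $\mu:=\sup_{t\le T}\norm{e^{At}}$. Eigenvectors are taken in the complexification of $\sX$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the system operators and $T$, and on the initial state when a single one has been fixed. They never depend on $n$ or on the grid. All rates are asserted for sufficiently large $n$. Results in \cite{Aalto} are numbered as in the arXiv version.

\section{Background} \label{sec:background}

Let $\Pi_\tau$ be the orthogonal projection of $L^2(0,T;\sY)$ onto the functions that are constant between consecutive points of $\{0\}\cup\tau$, and set
\[
d(f,\tau):=\norm{f-\Pi_\tau f}_2 .
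\]
In all cases treated below, $Cz(\cdot)$ is a Gaussian random element of $L^2(0,T;\sY)$. Expanding $x$ and $u$ in a sequence $\boldsymbol\xi=(\xi_i)$ of independent standard normal variables gives $Cz(\cdot)=G\boldsymbol\xi$ and $z(T)=L\boldsymbol\xi$ with Hilbert--Schmidt operators $G:\ell^2\to L^2(0,T;\sY)$ and $L:\ell^2\to\sX$.

\begin{lma} \label{lma:reduction}
For every grid $\tau$,
\[
\norm{(I-\Pi_\tau)G(I+G^*G)^{-1}L^*}_{HS}^2\le D(\tau)\le\norm{(I-\Pi_\tau)G}^2\norm{L}_{HS}^2 .
\]
\end{lma}
\begin{proof}
Knowing the samples is the same as knowing $\int_0^T\langle\phi,dy\rangle$ for all $\phi$ in the range of $\Pi_\tau$. In other words, $\Pi_\tau G\boldsymbol\xi$ is observed in white noise. The conditional covariance of $\boldsymbol\xi$ is therefore $M^{-1}$, where $M=I+G^*\Pi_\tau G$. Given the whole output, it is $S^{-1}$, where $S=I+G^*G$. By orthogonality, $D(\tau)=\tr\big(L(M^{-1}-S^{-1})L^*\big)$. With $N=S-M=G^*(I-\Pi_\tau)G$, we have
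\begin{align*}
M^{-1}-S^{-1}&=S^{-1}NS^{-1}+S^{-1}NM^{-1}NS^{-1}\\
&=M^{-1}NM^{-1}-M^{-1}NS^{-1}NM^{-1}.
\end{align*}
Hence $S^{-1}NS^{-1}\le M^{-1}-S^{-1}\le M^{-1}NM^{-1}$. Since $\norm{M^{-1}}\le1$, both inequalities follow.
\end{proof}

Let $u=0$. If $x$ lies almost surely in a continuously and densely embedded Hilbert space $\sX_1\subset\sX$, then $x$ is Gaussian in $\sX_1$ by \cite[Proposition~2.1]{Aalto}, and the lemma gives
\begin{equation} \label{eq:up}
D(\tau)\le\mu^2\,\Ex{\norm{x}_\sX^2}\Ex{\norm{x}_{\sX_1}^2}\sup_{\norm{v}_{\sX_1}\le1}d(f_v,\tau)^2 .
\end{equation}
This is a version of \cite[Lemma~3.1]{Aalto} for arbitrary grids. Conversely, for $x=\xi v$ with $\xi\sim N(0,1)$ and a fixed vector $v$, we get
\begin{equation} \label{eq:low}
D(\tau)\ge\frac{\norm{e^{AT}v}_\sX^2}{(1+\norm{f_v}_2^2)^2}\,d(f_v,\tau)^2 .
\end{equation}

\begin{rmk} \label{rmk:adaptive}
For $x=\xi v$, a lower bound for all $(n+1)$-grids also applies when $n$ sampling times are chosen one after another, as measurable functions of the earlier samples. Indeed, add $T$ as the last time. Given $\xi$ and the earlier samples, each new sample has the same law as if the times had been fixed in advance. So the conditional variance of $\xi$ is the one belonging to the realized grid $\tau$, and the discrepancy is an average of values $D(\tau)$. This argument is standard in information-based complexity, see \cite{TWW}.
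\end{rmk}

We shall bound $d(f,\tau)$ by two elementary lemmas.

\begin{lma} \label{lma:hardy}
Let $\varphi>0$ be non-increasing on $(0,T]$ with $Z:=\int_0^T\varphi<\infty$. Define $\tau=\{t_i\}_{i=1}^n$ by $\int_0^{t_i}\varphi=iZ/n$. If $f\in L^2(0,T;\sY)$ is locally absolutely continuous on $(0,T]$, then
\[
d(f,\tau)\le\frac Zn\norm{f'/\varphi}_2 .
\]
In particular, $d(f,\tau_n)\le\frac Tn\norm{f'}_2$.
\end{lma}
\begin{proof}
Set $t_0=0$. For $t\in(t_{i-1},t_i)$, the Cauchy--Schwarz inequality gives $\norm{f(t)-f(t_i)}^2\le\frac Zn\int_t^{t_i}\norm{f'}^2/\varphi$. Therefore
\[
\int_{t_{i-1}}^{t_i}\norm{f(t)-f(t_i)}^2dt\le\frac Zn\int_{t_{i-1}}^{t_i}(s-t_{i-1})\frac{\norm{f'(s)}^2}{\varphi(s)}\,ds .
\]
By monotonicity, $(s-t_{i-1})\varphi(s)\le Z/n$. Now sum over $i$.
\end{proof}

\begin{lma} \label{lma:slope}
Let $f\in L^2(0,T;\mathbb R)$. Let $E\subset(0,T]$ be a union of $N$ disjoint intervals on which $f$ is continuously differentiable and $|f'|\ge m$. If $\tau$ has $k$ points in $E$, then
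\[
\int_E|f-\Pi_\tau f|^2\,dt\ge\frac{m^2|E|^3}{12(k+N)^2}.
\]
\end{lma}
\begin{proof}
The grid cuts $E$ into at most $k+N$ intervals $I$ on which $\Pi_\tau f$ is constant. On each of them $|f(s)-f(t)|\ge m|s-t|$, and so
\[
\min_{c}\int_I|f-c|^2=\frac1{2|I|}\int_I\int_I|f(s)-f(t)|^2\,ds\,dt\ge\frac{m^2|I|^3}{12}.
\]
By H\"older's inequality, $\sum|I|^3\ge|E|^3/(k+N)^2$.
\end{proof}

\begin{rmk}
If $C$ is admissible, then $\norm{f_v'}_2\lesssim\norm{Av}_\sX$ for $v\in\dom(A^2)$, and by density for $v\in\dom(A)$. For $u=0$ and $x\in\dom(A)$, Lemma~\ref{lma:hardy} and \eqref{eq:up} then give $D(\tau_n)=O(n^{-2})$. The slower rate in \cite[Theorem~3.2]{Aalto} is thus due to its proof.
\end{rmk}

\section{Sharp rates without input noise} \label{sec:noiseless}

Throughout this section, $u=0$.

\subsection{Diagonalizable main operator}

Fix $\delta>0$, $\gamma\in\mathbb R$ and $\rho,\alpha\in[0,1]$ with $\sigma_0=2-2\gamma-1/\delta>0$. Let $Ae_k=\lambda_ke_k$ for an orthonormal basis $\{e_k\}_{k=1}^\infty$, with $|\lambda_k|$ non-decreasing, and denote $s_k:=1+|\lambda_k|$. The assumptions are:
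\begin{itemize}
\item[(i)] $s_k\asymp k^\delta$, and $|\lambda_k|=\Gamma k^\delta+O(k^{\delta-\rho})$ for some $\Gamma>0$;
\item[(ii)] $\norm{Ce_k}_\sY\lesssim s_k^\gamma$;
\item[(iii)] $\re\lambda_k\le a_0-2as_k^\alpha$ for some $a>0$ and $a_0\in\mathbb R$.
\end{itemize}
For $\rho=0$ the second part of (i) follows from the first, and for $\alpha=0$ assumption (iii) holds automatically. Recall $\theta$, $\sigma$, $U_n$ and $V_n$ from \eqref{eq:sigma} and \eqref{eq:rates}.

\begin{thm} \label{thm:upper}
Assume \textup{(i)--(iii)}. There are $n$-grids $\tau_n^*$, depending only on $n$, $T$, $\sigma$ and $\alpha$, such that for every Gaussian $x$ with $x\in\dom(A)$ almost surely,
\[
D(\tau_n)\lesssim\Ex{\norm{x}_{\dom(A)}^2}^2U_n \qquad\text{and}\qquad D(\tau_n^*)\lesssim\Ex{\norm{x}_{\dom(A)}^2}^2V_n .
\]
\end{thm}

The proof uses the Carleson embedding theorem, which was introduced to this kind of problem by Ho and Russell \cite{HoRussell}. We need it in the following form, see \cite[Section~5.3]{TW}. Let $\re p_k>0$, and assume that $\sum_{p_k\in\mathcal Q}|c_k|^2\le M\ell$ for every square $\mathcal Q=\{0<\re p\le\ell,\ |\im p-\omega|\le\ell/2\}$. Then
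\[
\int_0^\infty\Big|\sum_k b_kc_ke^{-p_kt}\Big|^2dt\le cM\sum_k|b_k|^2
\]
with an absolute constant $c$.

\begin{lma} \label{lma:bessel}
Assume \textup{(i)--(iii)}. Uniformly over finitely supported sequences $(b_k)$ and numbers $q_k\in[0,as_k^\alpha]$,
\[
\Big\|\sum_kb_ks_k^{\sigma/2-1}e^{(\lambda_k+q_k)t}Ce_k\Big\|_2^2\lesssim\sum_k|b_k|^2 .
\]
\end{lma}
\begin{proof}
Put $p_k=a_0-\lambda_k-q_k$, so that $\re p_k\ge as_k^\alpha$. By (ii), $s_k^{\sigma-2}\norm{Ce_k}^2\lesssim s_k^{\theta-1/\delta}$. Applying the embedding theorem to each output component, we see that it suffices to prove
\[
\Sigma:=\sum_{p_k\in\mathcal Q}s_k^{\theta-1/\delta}\lesssim\ell .
\]
If $p_k\in\mathcal Q$, then $\ell\ge as_k^\alpha\ge\max\{a,q_k\}$. Hence $\big|s_k-|\omega|\big|\le1+|a_0|+q_k+2\ell\le c_1\ell$, where $c_1$ depends only on $a$ and $a_0$.

If $|\omega|<2c_1\ell$, the indices in the sum satisfy $k\lesssim\ell^{1/\delta}$. As $\theta\le1$, the terms are $O(k^{\delta-1})$, and so $\Sigma\lesssim\ell$.

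If $|\omega|\ge2c_1\ell$ and the sum is not empty, then $s_k\asymp|\omega|$ for the indices in the sum, and $|\omega|^\alpha\lesssim\ell$. By (i), any two such indices $k<k'$ satisfy
\[
(k'-k)|\omega|^{1-1/\delta}\lesssim k'^{\,\delta}-k^\delta\lesssim\ell+|\omega|^{1-\rho/\delta}.
\]
Since $|\omega|\gtrsim1$ and $\rho\le1$, there are $O(\ell|\omega|^{1/\delta-1}+|\omega|^{(1-\rho)/\delta})$ terms. By the definition of $\theta$,
\[
\Sigma\lesssim\ell|\omega|^{\theta-1}+|\omega|^{\theta-\rho/\delta}\lesssim\ell+|\omega|^\alpha\lesssim\ell . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:up} and density, it suffices to bound $d(f_v,\tau)$ for finite sums $v=\sum b_ks_k^{-1}e_k$ with $\sum|b_k|^2\le1$. For $\Omega\ge1$, write $f_v=g+\tilde g$, where $g$ contains the terms with $s_k\le\Omega$. Lemma~\ref{lma:bessel} with $q_k=0$ gives
\begin{equation} \label{eq:split}
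\norm{\tilde g}_2\lesssim\Omega^{-\sigma/2}, \qquad \norm{g'}_2\lesssim\max\{1,\Omega^{1-\sigma/2}\}.
\end{equation}
With $\Omega=n$, Lemma~\ref{lma:hardy} yields $d(f_v,\tau_n)^2\lesssim U_n$. If $\alpha=0$ or $\sigma\ge2$, then $V_n=U_n$ and we take $\tau_n^*=\tau_n$.

Let then $\alpha>0$ and $\sigma<2$, and put $\beta=(2-\sigma)/(2\alpha)>0$. We claim that
\begin{equation} \label{eq:weighted}
\big\|t^\beta g'\big\|_2\lesssim1 \qquad\text{uniformly in }\Omega .
\end{equation}
Write $g=\sum_{j\ge0}g_j$, where $g_j$ contains the terms with $2^j\le s_k<2^{j+1}$, and let $B_j$ be the sum of $|b_k|^2$ over these terms. Lemma~\ref{lma:bessel}, with $q_k=a2^{j\alpha}$ for these terms, gives
\[
\int_0^Te^{2a2^{j\alpha}t}\norm{g_j'(t)}^2dt\lesssim2^{j(2-\sigma)}B_j=2^{2j\alpha\beta}B_j .
\]
The weights $W_j(t)=\max\{(2^{j\alpha}t)^\beta,(2^{j\alpha}t)^{-\beta}\}$ satisfy
\[
\sum_jW_j(t)^{-1}\lesssim1 \qquad\text{and}\qquad t^{2\beta}W_j(t)\lesssim2^{-2j\alpha\beta}e^{2a2^{j\alpha}t}.
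\]
By the Cauchy--Schwarz inequality, $\norm{g'(t)}^2\lesssim\sum_jW_j(t)\|g_j'(t)\|^2$. Therefore $\|t^\beta g'\|_2^2\lesssim\sum_jB_j\le1$, which proves \eqref{eq:weighted}.

Let $\tau_n^*$ be the grid of Lemma~\ref{lma:hardy} for
\[
\varphi(t)=(t+\Omega^{-\alpha})^{-\beta}, \qquad \Omega=n^{2/\max\{\sigma,2-2\alpha\}} .
\]
Since $\alpha\beta=1-\sigma/2$, the bounds \eqref{eq:split} and \eqref{eq:weighted} give $\norm{g'/\varphi}_2\lesssim1$. Thus
\[
d(f_v,\tau_n^*)\lesssim Z/n+\Omega^{-\sigma/2}.
\]
If $\sigma<2-2\alpha$, then $\beta>1$, $\Omega^{1-\alpha}=n$ and $Z\lesssim\Omega^{\alpha(\beta-1)}=n\Omega^{-\sigma/2}$. Otherwise $\Omega^{-\sigma/2}=1/n$, and $Z\lesssim\ln n$ if $\beta=1$, while $Z\lesssim1$ if $\beta<1$. In each case $d(f_v,\tau_n^*)^2\lesssim V_n$.
\end{proof}

We now come to the main result of the paper.

\begin{thm} \label{thm:lower}
For all $\delta,\gamma,\rho,\alpha$ as above, there is an exponentially stable system with simple eigenvalues and scalar output that satisfies \textup{(i)--(iii)} and has the following properties.
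\begin{itemize}
\item[(a)] For each large $n$, there is a Gaussian $x$ with $\mathbb E(\norm{x}_{\dom(A)}^2)\le1$ for which $D(\tau_n)\gtrsim U_n$. There is also one for which $D(\tau)\gtrsim V_n$ for every $n$-grid $\tau$.
\item[(b)] If $\sigma<2$, there is a Gaussian $x\in\dom(A)$, independent of $n$, for which $D(\tau_n)\gtrsim U_n(\ln n)^{-2}$. If $\sigma<2-2\alpha$, the same $x$ satisfies $D(\tau)\gtrsim V_n(\ln n)^{-2}$ for every $n$-grid $\tau$.
\end{itemize}
\end{thm}

\noindent To compare with \cite[Theorem~3.1]{Aalto}, take $\delta$ and $\gamma$ as there, $\alpha=0$, and $\rho>0$ small. Then $|\lambda_k|/k^\delta$ has a positive limit and $\sigma=\sigma_0+\rho/\delta<2$. Hence for each $\epsilon>0$ there are a system and an initial state that satisfy the assumptions of that theorem, and for which $D(\tau)\gtrsim n^{-\sigma_0-\epsilon}$ on every $n$-grid. By Remark~\ref{rmk:adaptive}, choosing the times sequentially does not help.

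\begin{proof}
\emph{The system.} Put $\rho'=\delta(\theta-\alpha)\in[0,\rho]$. For $j\ge0$, define
\[
\omega_j=2^{j\delta}, \qquad S_j=\big\{k\in\mathbb N:\ 0\le k-2^j<2^{j(1-\rho')}\big\}.
\]
The sets $S_j$ are disjoint and $\#S_j\asymp\omega_j^{1/\delta-\theta+\alpha}$. We compress the numbers $k^\delta$ within each $S_j$ by setting
\[
r_k=\omega_j+\omega_j^{\theta-1}(k^\delta-\omega_j)\ \text{ for }k\in S_j, \qquad r_k=k^\delta\ \text{ for other }k .
\]
The sequence $r_k\asymp k^\delta$ is strictly increasing and $r_1=1$. For $k\in S_j$ we have $0\le k^\delta-\omega_j\lesssim2^{j(\delta-\rho')}=\omega_j^{1-\theta+\alpha}$, and so
\begin{equation} \label{eq:cluster}
0\le r_k-\omega_j\lesssim\omega_j^\alpha .
\end{equation}
If $\theta=1$, then $r_k=k^\delta$ for all $k$. If $\theta<1$, then $\rho'=\rho$. In both cases $r_k=k^\delta+O(k^{\delta-\rho})$.

Let $\sX=\ell^2(\mathbb N;\mathbb C)$, regarded as a real Hilbert space, and define
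\begin{equation} \label{eq:model}
(Av)_k=\zeta_kv_k, \quad \zeta_k=-\tfrac12r_k^\alpha+i\sqrt{r_k^2-\tfrac14r_k^{2\alpha}}, \quad Cv=\sum_kr_k^\gamma\re v_k .
\end{equation}
Here $|\zeta_k|=r_k$, and $C\in\sL(\dom(A),\mathbb R)$ because $\sigma_0>0$. The complexification of $A$ has an orthonormal eigenbasis with eigenvalues $\zeta_1,\bar\zeta_1,\zeta_2,\bar\zeta_2,\dots$, and (i)--(iii) hold with $\Gamma=2^{-\delta}$.

\emph{The output of one cluster.} Define $v^j$ by $v^j_k=(\#S_j)^{-1/2}\zeta_k^{-1}$ for $k\in S_j$ and $v_k^j=0$ otherwise. These vectors have disjoint supports and $\|v^j\|_{\dom(A)}^2\le2$. Denote $f_j=f_{v^j}$ and
\[
m_j=(\#S_j)^{-1/2}\sum_{k\in S_j}r_k^\gamma\asymp\omega_j^{1+(\alpha-\sigma)/2}.
\]
Then $f_j'(t)=(\#S_j)^{-1/2}\sum_{k\in S_j}r_k^\gamma\re e^{\zeta_kt}$, and termwise estimation gives
\begin{equation} \label{eq:packet}
|f_j'(t)|\le m_je^{-\omega_j^\alpha t/2}, \qquad \norm{f_j}_2\le m_j\omega_j^{-1-\alpha/2}\lesssim\omega_j^{-\sigma/2}.
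\end{equation}
Let $\omega_j'=\im\zeta_{2^j}\in[\omega_j/2,\omega_j]$. The map that takes $r_k$ to $\zeta_k$ is Lipschitz on $[1,\infty)$, so \eqref{eq:cluster} gives $|\zeta_k-i\omega_j'|\lesssim\omega_j^\alpha$ for $k\in S_j$. Fix $c_*\in(0,\min\{1,T\}]$ so small that, with $T_j=c_*\omega_j^{-\alpha}$,
\[
|e^{\zeta_kt}-e^{i\omega_j't}|\le|\zeta_k-i\omega_j'|\,t\le\tfrac14 \qquad\text{for all }j,\ k\in S_j,\ t\in[0,T_j] .
\]
Then $|f_j'(t)-m_j\cos\omega_j't|\le m_j/4$ on $[0,T_j]$. Consequently,
\begin{equation} \label{eq:Ej}
|f_j'|\ge m_j/4 \quad\text{on}\quad E_j:=\big\{t\in[T_j/2,T_j]:\ |\cos\omega_j't|\ge\tfrac12\big\}.
\end{equation}
The set $E_j$ consists of $O(\omega_j^{1-\alpha})$ intervals, and $|E_j|\ge T_j/4$ for large $j$. Indeed, if $\alpha<1$, then $\omega_j'T_j\to\infty$ and $|E_j|/T_j\to1/3$. If $\alpha=1$, then $\omega_j'T_j\le1$ and $E_j=[T_j/2,T_j]$.

Suppose that $j$ is large, that a smooth function $F$ satisfies $|F'|\ge bm_j/8$ on $E_j$, and that $\tau$ has $k$ points in $E_j$. Lemma~\ref{lma:slope} then gives
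\begin{equation} \label{eq:key}
\int_{E_j}|F-\Pi_\tau F|^2\,dt\gtrsim\frac{b^2\,\omega_j^{2-\sigma-2\alpha}}{(k+\omega_j^{1-\alpha})^2}.
\end{equation}
Call $\tau$ \emph{$j$-coarse} if $k\le2\omega_j^{1-\alpha}$. For such grids,
\begin{equation} \label{eq:coarse}
d(F,\tau)\ge c_2\,b\,\omega_j^{-\sigma/2}
\end{equation}
with $c_2>0$ depending only on the system and $T$. The uniform grid $\tau_n$ is $j$-coarse if $\omega_j\ge n$, since then $k\le nT_j/T+1\le2\omega_j^{1-\alpha}$. Every $n$-grid is $j$-coarse if $\omega_j^{1-\alpha}\ge n$.

\emph{Proof of \textup{(a)}.} We use \eqref{eq:low} with $x=\xi v/2$, where $v$ is the sum of $v^0$ and a combination of the other $v^j$ with coefficients in the unit ball of $\ell^2$. Then $\norm{v}_{\dom(A)}\le2$, $\norm{f_v}_2\lesssim1$ and $\norm{e^{AT}v}\ge e^{-T/2}$. So $D(\tau)\gtrsim d(f_v,\tau)^2$ uniformly in $v$.

For $v=v^0$, we have $f_0'\ge1/2$ on a fixed interval, and Lemma~\ref{lma:slope} gives $D(\tau)\gtrsim n^{-2}$ for every $n$-grid. This settles all cases where the asserted order is $n^{-2}$. We may therefore assume $\sigma<2$, so that $m_j$ grows geometrically.

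For $v=v^0+v^j$ with $j$ large, \eqref{eq:Ej} and $|f_0'|\le1$ show that \eqref{eq:coarse} applies to $F=f_v$ with $b=1$. The least $j$ with $\omega_j\ge n$ gives the bound $U_n$. If $\sigma<2-2\alpha$, the least $j$ with $\omega_j^{1-\alpha}\ge n$ gives the bound $V_n$.

It remains to treat $\sigma=2-2\alpha$ with $\alpha>0$, where many clusters are needed at once. Now $m_j\asymp\omega_j^{3\alpha/2}$. Let $p$ be a positive integer and $\Lambda=2^{p\delta\alpha}$. By \eqref{eq:packet}, for $t\in E_{pl}$,
\[
\sum_{i\ne l}|f_{pi}'(t)|\lesssim m_{pl}\sum_{s\in\mathbb Z\setminus\{0\}}\Lambda^{3s/2}e^{-c_*\Lambda^s/4},
\]
with a constant independent of $p$. The last sum tends to zero as $\Lambda\to\infty$. Fix $p$ so that $\Lambda>2$ and the left side is at most $m_{pl}/16$. The sets $E_{pl}$ are then disjoint. Let $J\asymp\ln n$ be the largest integer with $\omega_{2pJ}\le\sqrt n$, and take
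\[
v=v^0+J^{-1/2}\sum_{l=J+1}^{2J}v^{pl}.
\]
For large $n$ we have $|f_v'|\ge J^{-1/2}m_{pl}/8$ on each $E_{pl}$ with $J<l\le2J$. For any $n$-grid, at least $J/2$ of these sets contain at most $2n/J$ grid points. Moreover, $\omega_{pl}^{1-\alpha}\le\sqrt n\le n/J$. Summing \eqref{eq:key} over these sets gives
\[
d(f_v,\tau)^2\gtrsim\frac J2\cdot\frac{J^{-1}}{(3n/J)^2}\asymp\frac{(\ln n)^2}{n^2}.
\]

\emph{Proof of \textup{(b)}.} Take $x=\xi v$ with $v=\sum_{i\ge1}i^{-1}v^{pi}\in\dom(A)$, where the integer $p$ is chosen anew. Clearly $e^{AT}v\ne0$. Put $F_l=\sum_{i\le l}i^{-1}f_{pi}$. Using \eqref{eq:packet}, and $l/i\le1+(l-i)$ for $i<l$, we get
\begin{align*}
\sup_t|F_{l-1}'(t)|&\lesssim l^{-1}m_{pl}\sum_{s\ge1}(1+s)\,2^{-ps\delta(1+(\alpha-\sigma)/2)},\\
\norm{f_v-F_l}_2&\lesssim l^{-1}\omega_{pl}^{-\sigma/2}\sum_{s\ge1}2^{-ps\delta\sigma/2},
\end{align*}
with constants independent of $p$ and $l$. As $0<\sigma<2$, both sums tend to zero as $p\to\infty$. Fix $p$ so that the left sides are at most $l^{-1}m_{pl}/8$ and $\frac12c_2l^{-1}\omega_{pl}^{-\sigma/2}$, respectively. Then \eqref{eq:coarse} applies to $F_l$ with $j=pl$ and $b=1/l$. For large $l$ and every $pl$-coarse grid,
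\[
d(f_v,\tau)\ge d(F_l,\tau)-\norm{f_v-F_l}_2\ge\tfrac12c_2\,l^{-1}\omega_{pl}^{-\sigma/2}.
\]
Take the least $l$ with $\omega_{pl}\ge n$ for the first claim, and the least $l$ with $\omega_{pl}^{1-\alpha}\ge n$ for the second. In both cases $l\asymp\ln n$, and \eqref{eq:low} completes the proof.
\end{proof}

For $\rho=1$ the construction gives $r_k=k^\delta$ for all $k$, because either $\theta=1$ or $S_j=\{2^j\}$. The lower bounds are therefore attained by a familiar equation.

\begin{exm} \label{ex:beam}
Consider a hinged beam with structural damping, whose angular velocity is measured at one end:
\[
\begin{cases}
\psi_{tt}+(-\partial_s^2)^\alpha\psi_t+\psi_{ssss}=0, & s\in(0,\pi),\\
\psi=\psi_{ss}=0, & s\in\{0,\pi\},\\
dy(t)=\psi_{st}(0,t)\,dt+dw(t).
\end{cases}
\]
The fractional power is that of the Dirichlet Laplacian, and $\sX$ is the energy space. Writing $\psi=\sum\psi_k(t)\sin ks$ gives $\psi_k''+r_k^\alpha\psi_k'+r_k^2\psi_k=0$ with $r_k=k^2$. Introduce complex coordinates by $\psi_k=\re(v_k/\zeta_k)$ and $\psi_k'=\re v_k$. Since $\arg\zeta_k\in(\pi/2,2\pi/3]$, we have $r_k^2\psi_k^2+\psi_k'^2\asymp|v_k|^2$. Up to an equivalent norm, the beam is thus the system \eqref{eq:model} with $\delta=2$, $\gamma=1/2$ and $\rho=1$.

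Here \cite[Theorem~3.1]{Aalto} gives $O(n^{-1/2})$. The exact worst-case orders over initial states with $\mathbb E(\norm{x}_{\dom(A)}^2)\le1$ are
\[
U_n=n^{-\min\{1+\alpha,3/2\}}, \qquad
V_n=\begin{cases}
n^{-(1+\alpha)/(1-\alpha)}, & 0\le\alpha<1/3,\\
n^{-2}(\ln n)^2, & \alpha=1/3,\\
n^{-2}, & 1/3<\alpha\le1 .
\end{cases}
\]
\end{exm}

\begin{exm}
In \cite[Example~3.1]{Aalto}, the rate $O(n^{-3/2+\epsilon})$ is obtained for the Dirichlet heat equation on $(0,1)$ with $x\in\dom(A)$ and a measurement of the flux at one end. There $\lambda_k=-\pi^2k^2$ and $Ce_k=\sqrt2\pi k$, so $\alpha=1$ and $\sigma=3/2$. Theorem~\ref{thm:upper} gives $O(n^{-3/2})$ on the uniform grid and $O(n^{-2})$ on $\tau_n^*$. The first order is exact in the worst case. To see this, take $N=\lceil\sqrt n\rceil$ and $v=e_1+N^{-1/2}\sum_{N\le k<2N}k^{-2}e_k$. All terms of $f_v'$ have the same sign, so $|f_v'|\gtrsim N^{3/2}$ on $(0,T/n)$. Lemma~\ref{lma:slope} and \eqref{eq:low} give $D(\tau_n)\gtrsim n^{-3/2}$.
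\end{exm}

\subsection{Analytic semigroup}

Fix $\eta\ge0$ and $\nu\in[0,1]$ with $\Delta:=\eta-\nu\in(-1/2,1/2]$. By an \emph{$(\eta,\nu)$-system} we mean one in which $A$ generates an exponentially stable analytic semigroup, $C\in\sL(\dom((-A)^\nu),\sY)$, and $x\in\dom((-A)^\eta)$ almost surely. The initial state is thus fixed. The standard bound $\|(-A)^se^{At}\|\le c(s)t^{-s}$, $s\ge0$, gives
\begin{equation} \label{eq:der}
\norm{f_v'(t)}\lesssim\big\|(-A)^{1-\Delta}e^{At}(-A)^\eta v\big\|\lesssim t^{\Delta-1}\norm{(-A)^\eta v}.
\end{equation}
The next theorem shows that the exponents in \cite[Theorems~3.3 and~3.4]{Aalto} are optimal. The first of those theorems is the case $\Delta=0$.

\begin{thm} \label{thm:analytic}
\textup{(a)} If $|\Delta|<1/2$, there is an $(\eta,\nu)$-system with self-adjoint $A$ such that $D(\tau_n)\gtrsim n^{-1-2\Delta}(\ln n)^{-4}$, and $D(\tau)\gtrsim n^{-2}$ for every $n$-grid $\tau$.

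\textup{(b)} For every $(\eta,\nu)$-system and every $p>2/(1+2\Delta)$, the grids $\tau=\{T(i/n)^p\}_{i=1}^n$ satisfy $D(\tau)=O(n^{-2})$.
\end{thm}
\begin{proof}
For (a), take $\sX=\ell^2$, $Ae_k=-2^ke_k$, $Ce_k=2^{k\nu}/k$, and $x=\xi v$ with $v=\sum_{k\ge1}2^{-k\eta}k^{-1}e_k$. Then
\[
-f_v'(t)=\sum_kk^{-2}2^{k(1-\Delta)}e^{-2^kt}.
\]
Keeping one term with $2^k\asymp n$ gives $|f_v'|\gtrsim n^{1-\Delta}(\ln n)^{-2}$ on $(0,T/n)$. Keeping the first term gives $|f_v'|\gtrsim1$ on $(0,T]$. Both claims follow from Lemma~\ref{lma:slope} and \eqref{eq:low}.

For (b), apply Lemma~\ref{lma:hardy} with $\varphi(t)=t^{1/p-1}$. By \eqref{eq:der}, $\norm{f_v'/\varphi}_2^2\lesssim\norm{(-A)^\eta v}^2\int_0^Tt^{2\Delta-2/p}\,dt$, and the integral is finite. Now use \eqref{eq:up}.
\end{proof}

At the endpoint $\Delta=1/2$, the rate on the uniform grid depends on more than the spectrum of $A$.

\begin{thm} \label{thm:endpoint}
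Let $\eta-\nu=1/2$.
\begin{itemize}
\item[(a)] For every $(\eta,\nu)$-system there is $\kappa<1$, depending only on $\sup_{t\ge0}\norm{e^{At}}$, such that $D(\tau_n)\lesssim n^{-2}(\ln n)^\kappa$. If $A$ is self-adjoint, then $D(\tau_n)\lesssim n^{-2}$.
\item[(b)] For every $\kappa\in(0,1)$ there is an $(\eta,\nu)$-system with scalar output such that $D(\tau_n)\gtrsim n^{-2}(\ln n)^\kappa$.
\end{itemize}
\end{thm}

Part (a) rests on the following lemma. Its doubling argument is modeled on the estimates of Gurarii and Gurarii \cite{Gurarii} and James \cite{James} for Schauder bases. A comparable gain of a power was found by Arnold \cite{Arnold} for Kreiss bounded semigroups.

\begin{lma} \label{lma:square}
Let $A$ generate an exponentially stable analytic semigroup on $\sX$ with $\norm{e^{At}}\le M$ for all $t\ge0$. Put $K=M^2+(1+M)^2$ and $\kappa=\log_2(2-1/K)\in(0,1)$. Then for $0<a<b$ and $g\in\sX$,
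\[
[g]_{a,b}^2:=\int_a^b\big\|(-A)^{1/2}e^{At}g\big\|^2dt\lesssim\big(1+\ln(b/a)\big)^\kappa\norm{g}^2 .
\]
\end{lma}
\begin{proof}
Let $\Phi(s)$ be the supremum of $[g]_{a,b}$ over $\norm{g}=1$ and $\ln(b/a)\le s$. It is finite and non-decreasing. Let $\norm{g}=1$, $\ln(b/a)\le2s$ and $m=\sqrt{ab}$. Split $g=g_1+g_2$ with $g_2=e^{Am}g$. As $g_1=\int_0^m(-A)e^{Ar}g\,dr$, we have
\[
\big\|(-A)^{1/2}e^{At}g_1\big\|\lesssim mt^{-3/2}, \qquad \big\|(-A)^{1/2}e^{At}g_2\big\|\lesssim(t+m)^{-1/2}.
\]
Hence $[g_1]_{m,b}\le c$ and $[g_2]_{a,m}\le c$, with $c$ depending only on $A$. It follows that
\[
[g]_{a,m}\le\Phi(s)\norm{g-g_2/K}+c, \qquad [g]_{m,b}\le\Phi(s)\norm{g-g_1/K}+c .
\]
Since $g_1+g_2=g$ and $\norm{g_1}^2+\norm{g_2}^2\le K$,
\[
\norm{g-g_1/K}^2+\norm{g-g_2/K}^2=2-\frac2K+\frac{\norm{g_1}^2+\norm{g_2}^2}{K^2}\le2^\kappa .
\]
The triangle inequality in $\mathbb R^2$ now gives $\Phi(2s)\le2^{\kappa/2}\Phi(s)+\sqrt2\,c$. By iteration, $\Phi(2^l)\lesssim2^{l\kappa/2}$ for $l\ge0$.
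\end{proof}

For part (b) we use a multiplier on a conditional basis, a device of Baillon and Cl\'ement \cite{BC}. Weighted trigonometric bases were used in this way by Haak \cite{Haak} for admissibility, and by Schwenninger \cite{Schwenninger} to obtain growth of any order $|\log\varepsilon|^\kappa$, $\kappa<1$, in the $H^\infty$-calculus. Our example adapts theirs. Two known facts are needed.
\begin{itemize}
\item The Fourier partial sum operators are uniformly bounded on $L^2(\mathbb T,W)$ if $W$ is a Muckenhoupt $A_2$ weight \cite{HMW}. This includes $W(\zeta)=|1-\zeta|^a|1+\zeta|^{-a}$ for $0<a<1$.
\item If $\{\chi_k\}_{k\ge0}$ is a Schauder basis and $\Lambda>1$, then the multiplier $A\chi_k=-\Lambda^k\chi_k$, on its maximal domain, generates an exponentially stable analytic semigroup. The operators $e^{At}$ and $(-A)^s$ are the corresponding multipliers. See \cite{BC} and \cite[Section~9.1]{Haase}.
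\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:endpoint}]
(a) Let $h=T/n$ and $g=(-A)^\eta v$ with $\norm g\le1$. By \eqref{eq:der}, $\norm{f_v(t)-f_v(h)}\lesssim h^{1/2}$ for $0<t\le h$. On the other grid intervals we argue as in Lemma~\ref{lma:hardy} with $\varphi=1$. This gives
\[
d(f_v,\tau_n)^2\lesssim h^2+h^2\int_h^T\norm{f_v'(t)}^2dt\lesssim h^2\big(1+[g]_{h,T}^2\big).
\]
Apply Lemma~\ref{lma:square} and \eqref{eq:up}. For self-adjoint $A$, the spectral theorem gives $[g]_{h,T}^2\le1/2$.

(b) Put $b=(3+\kappa)/4$, choose $a\in(2b-1,1)$, and let $W$ be the weight above. Let $\sX$ be the closed real span of the functions $\chi_k(\zeta)=\zeta^k$, $k\ge0$, in $L^2(\mathbb T,W)$. They form a Schauder basis of $\sX$. Since $1/W$ is integrable, the coordinates are the Fourier coefficients. Let $A$ be the multiplier above, with $\Lambda$ chosen below. Consider
\[
g(\zeta)=(1-\zeta)^{-b}=\sum_{k\ge0}g_k\zeta^k, \qquad \tfrac12\le\frac{g_{k+1}}{g_k}=\frac{k+b}{k+1}\le1, \qquad g_k\asymp(k+1)^{b-1}.
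\]
As $2b-a<1$, we have $g\in L^2(\mathbb T,W)$. The dilates $g(r\zeta)$ lie in $\sX$, and they converge to $g$ as $r\uparrow1$ by dominated convergence. Thus $g\in\sX$. Likewise $g(-\zeta)\in L^2(\mathbb T,1/W)$, so the unweighted pairing with $g(-\zeta)$ is a bounded functional $\ell$ on $\sX$, and $\ell(\chi_k)=(-1)^kg_k$.

Take $C=\ell\circ(-A)^\nu$ and $x=\xi v$ with $v=(-A)^{-\eta}g$. Then $e^{AT}v\ne0$ and
\[
-f_v'(t)=\sum_{k\ge0}(-1)^kg_k^2\Lambda^{k/2}e^{-\Lambda^kt}.
\]
On $I_k=[\Lambda^{-k},2\Lambda^{-k}]$, the $k$th term has modulus at least $e^{-2}g_k^2\Lambda^{k/2}$. The moduli of the other terms add up to at most
\[
g_k^2\Lambda^{k/2}\sum_{l\ge1}\big(4^l\Lambda^{-l/2}+\Lambda^{l/2}e^{-\Lambda^l}\big).
\]
Fix $\Lambda>2$ so large that this sum is at most $e^{-2}/2$. Then the intervals $I_k$ are disjoint and $|f_v'|\gtrsim g_k^2\Lambda^{k/2}$ on $I_k$. If $2/T\le\Lambda^k\le n$, then $I_k\subset(0,T]$ contains $O(n\Lambda^{-k})$ points of $\tau_n$. By Lemma~\ref{lma:slope},
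\[
d(f_v,\tau_n)^2\gtrsim\frac1{n^2}\sum_{2/T\le\Lambda^k\le n}g_k^4\asymp\frac{(\ln n)^{\kappa}}{n^2},
\]
since $4b-4=\kappa-1$. The result follows from \eqref{eq:low}.
\end{proof}

\section{Input noise} \label{sec:noise}

The examples above have no input noise, and their initial covariance has rank one. Neither feature is essential. In the next theorem, the covariance of $x'$ may be injective.

\begin{thm} \label{thm:noise}
Let $v$ satisfy $f_v\in L^2(0,T;\sY)$ and $e^{AT}v\ne0$. Consider \eqref{eq:system} with $x=\xi v+\epsilon x'$ and $B=\epsilon B'$. Assume that $B'\in\sL(\sU,\dom(A^2))$ and that $x'$ is a $\dom(A^2)$-valued Gaussian variable independent of $\xi\sim N(0,1)$. For every $\epsilon\in\mathbb R$ outside a closed discrete set not containing zero, there are $c,c'>0$ such that
\[
D(\tau)^{1/2}\ge c\,d(f_v,\tau\cup\tau_n)-c'/n
\]
for all $n$ and all grids $\tau$. For these $\epsilon$, the bounds of Theorems~\ref{thm:lower}\textup{(b)} and~\ref{thm:endpoint}\textup{(b)}, and the first bound of Theorem~\ref{thm:analytic}\textup{(a)}, remain valid for the correspondingly perturbed systems.
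\end{thm}
\begin{proof}
Take $\xi$ as the first component of $\boldsymbol\xi$. Then $G=[f_v,\epsilon G']$ and $L=[e^{AT}v,\epsilon L']$, where $G'$ and $L'$ do not depend on $\epsilon$. The range of $G'$ lies in $H^1(0,T;\sY)$. Indeed, the part due to $x'$ produces outputs of states in $\dom(A^2)$. The part due to $u$ is the causal convolution of an $L^2$ function with the continuously differentiable kernel $Ce^{At}B'Q^{1/2}$.

Let $\mathbf e$ be the first unit vector of $\ell^2$ and $h_\epsilon=L(I+G^*G)^{-1}\mathbf e$. This is a real-analytic function of $\epsilon\in\mathbb R$, and $h_0=e^{AT}v/(1+\norm{f_v}_2^2)\ne0$. So its zeros form a closed discrete set. If $h_\epsilon\ne0$, put $h=h_\epsilon/\norm{h_\epsilon}$. The first component of $(I+G^*G)^{-1}L^*h$ is $\norm{h_\epsilon}$, and therefore
\[
F:=G(I+G^*G)^{-1}L^*h=\norm{h_\epsilon}f_v+g \qquad\text{with } g\in H^1(0,T;\sY).
\]
By Lemmas~\ref{lma:reduction} and~\ref{lma:hardy},
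\[
D(\tau)^{1/2}\ge d(F,\tau)\ge d(F,\tau\cup\tau_n)\ge\norm{h_\epsilon}\,d(f_v,\tau\cup\tau_n)-\frac Tn\norm{g'}_2 .
\]
If $\tau$ is an $n$-grid, then $\tau\cup\tau_n$ is a $2n$-grid, and it equals $\tau_n$ when $\tau=\tau_n$. Each of the listed results was proved through a lower bound for $d(f_v,\cdot)$ whose product with $n$ tends to infinity. The last term is therefore negligible.
\end{proof}

\section{Discussion}

In this paper we examined the sharpness of the estimates in \cite{Aalto}. For diagonalizable systems, the exponent $2-2\gamma-1/\delta$ is all that follows from the growth of $|\lambda_k|$ and $\norm{Ce_k}$. Regular spacing of the eigenvalues and damping together add exactly $\min\{1,\alpha+\rho/\delta\}$ to it, up to the ceiling $2$. In the worst case, moving the sampling times helps only through the damping. A mode of frequency $\omega$ then makes about $\omega^{1-\alpha}$ oscillations before it dies out, and this is the origin of the factor $1/(1-\alpha)$ in the exponent of $V_n$.

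It may seem odd that rapidly decaying modes matter when only $z(T)$ is estimated. In our examples they are correlated with a slow mode, so the initial transient carries information about the final state. The lower bounds are worst-case statements, and a particular initial covariance can give faster convergence.

Some questions are not settled here. The initial states that attain $U_n$ and $V_n$ exactly may depend on $n$, and Theorems~\ref{thm:lower}(b) and~\ref{thm:analytic}(a) lose logarithmic factors. We do not claim that the value of $\kappa$ in Lemma~\ref{lma:square} is the best one for a given semigroup bound. The dependence of the constants on $T$ has not been tracked, and the best sampling times for systems with rough input noise remain to be studied.

\end{document}
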